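\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\spow}[1]{^{\langle #1\rangle}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{\bf The best learning curve of $\ell^p$-norm regularization\\ and the price of tensor kernels}
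\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well $\ell^p$ regularized least squares, $1<p<2$, can learn one of $M$ orthonormal binary functions when the feature map is chosen in the best possible way. Our main result is a lower bound valid for all feature maps and all regularization parameters: with $n=M^{o(1)}$ samples, the mean squared error is at least $(1-o(1))\min\{1,(\log_2M)/n\}$. The bound is attained, including its constant, if and only if the conjugate exponent $q$ is \emph{not} an even integer. In that case a suitable feature map makes the regularized estimator simulate any sign-symmetric online learning rule. If $q$ is even, which is the case covered by tensor kernels, the optimal sample size is instead of order $M^{1/(q-1)}$.
\end{abstract}

\section{Introduction}

Regularization by an $\ell^p$ norm with $1<p<2$ lies between kernel methods and the lasso. Salzo, Suykens and Rosasco \cite{SSR}, building on \cite{SS}, showed that it retains a kernel trick when the conjugate exponent $q$ is an even integer. The features then enter only through a tensor kernel of order $q$, and the dual problem can be solved at a linear rate. They propose the method for variable selection and observe that its cost per iteration depends on the sample size $n$ alone; see also \cite{HPSP}. This raises the question of how large $n$ must be. Since the user is free to design the features, possibly infinitely many, an answer has to cover all feature maps.

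The endpoints are understood. For $p=2$, a dimension count shows that learning one of $M$ orthonormal functions takes on the order of $M$ samples with any kernel \cite{Hsu,KMS}. For $p=1$, any finite class can be learned by using its members as features \cite{KMS}. For intermediate $p$, the analyses known to us concern a given dictionary or a random model for the features \cite{BS,CMM,DRSY,Kol}. Obstructions that apply to arbitrary features, such as \cite{ALMW,BES,DM}, constrain the dimension or the margin. They do not limit an $\ell^p$ estimator whose dimension and norm are both unrestricted.

In this paper we prove a lower bound without these restrictions and construct feature maps that match it. The optimal sample size for error $\varepsilon$ turns out to be $(1+o(1))(\log_2M)/\varepsilon$ if $q$ is not an even integer, and $\Theta(M^{1/(q-1)})$ if it is. Thus $p=1.99$ can be exponentially more sample efficient than $p=4/3$, the exponent used for tensor kernels in \cite{SSR}. At the same time, no fixed $p>1$ reproduces the exponential decay of the error that holds for $p=1$.

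We state the results in section~\ref{sec:main} and describe the mechanisms behind them in section~\ref{sec:theory}. Section~\ref{sec:examples} applies them to variable selection. The proofs are in the appendix.

\paragraph{Notation.}
Throughout, $p\in\left]1,2\right]$ and $q=p/(p-1)$. We write $s\spow{r}=\sign(s)\abs{s}^r$, so that the duality map of $\ell^q(\KK)$, with $\KK$ countable, is $J_q(\bm u)=(u_k\spow{q-1})_{k\in\KK}$. The norm of $L^2(\mu)$ is $\norm{\cdot}_\mu$. The letter $C$ denotes positive constants that depend only on $p$ and may change from line to line.

\section{Motivation and main results}
\label{sec:main}

Given a feature map $\Phi=(\phi_k)_{k\in\KK}\colon\XC\to\ell^q(\KK)$, a parameter $\gamma>0$ and a training set $(x_i,y_i)_{1\le i\le n}$, let $\bar{\bm w}$ be the solution of
\begin{equation}
\label{eq:primal}
\min_{\bm w\in\ell^p(\KK)}\ \frac\gamma2\sum_{i=1}^n\big(y_i-\scal{\bm w}{\Phi(x_i)}\big)^2+\frac1p\norm{\bm w}_p^p .
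\end{equation}
The \emph{estimator} is $f=\scal{\bar{\bm w}}{\Phi(\cdot)}$. The optimality condition of \eqref{eq:primal} reads
\begin{equation}
\label{eq:rep}
\bar{\bm w}=J_q\Big(\sum_{i=1}^n\alpha_i\Phi(x_i)\Big),\qquad \alpha_i=\gamma\big(y_i-f(x_i)\big).
\end{equation}

Let $\mu$ be a probability measure on a finite set $\XC$ and let $h_1,\dots,h_M\colon\XC\to\{-1,1\}$ be any orthonormal family in $L^2(\mu)$. Draw $x_1,\dots,x_n$ independently from $\mu$ and let $f_a$ be the estimator for the labels $y_i=h_a(x_i)$. We study the risk and its best possible value,
\begin{equation}
\label{eq:risk}
R(\Phi,\gamma)=\frac1M\sum_{a=1}^M\E\norm{f_a-h_a}_\mu^2,
\qquad R_p(n)=\inf_{\KK,\Phi,\gamma}R(\Phi,\gamma).
\end{equation}
The features may depend on $n$, on $\mu$ and on the whole family. Taking $\Phi=0$ shows that $R_p(n)\le1$.

\subsection{The two classical cases}

We first recall the dimension argument of \cite{Hsu,KMS}. If $P$ is the orthogonal projection onto a subspace of $L^2(\mu)$ of dimension at most $D$, then $\sum_a\norm{Ph_a}_\mu^2\le D$ by Bessel's inequality. Hence, if $f_1,\dots,f_M$ lie in that subspace,
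\begin{equation}
\label{eq:dim}
\frac1M\sum_{a=1}^M\norm{f_a-h_a}_\mu^2\ge1-\frac DM .
\end{equation}
For $p=2$, \eqref{eq:rep} allows $D=n$, so $R_2(n)\ge1-n/M$. For any $p$ one can take $D=2^n$, the number of label vectors. This last bound is void as soon as $n\ge\log_2M$.

Now consider minimum $\ell^1$-norm interpolation with $\Phi=(h_b)_{1\le b\le M}$. Every interpolant has norm at least $1$. Equality forces each $h_b$ in its support to coincide on the sample with $h_a$ or with $-h_a$. For $b\ne a$ this has probability $2^{1-n}$, and the squared error never exceeds $4$. So the risk is at most
\begin{equation}
\label{eq:l1}
8M\,2^{-n}.
\end{equation}

\subsection{Tensor kernels}

Let $q$ be even. As shown in \cite{SS,SSR}, expanding the power in \eqref{eq:rep} gives
\begin{equation}
\label{eq:tensor}
f=\sum_{i_1,\dots,i_{q-1}=1}^n\alpha_{i_1}\cdots\alpha_{i_{q-1}}K(x_{i_1},\dots,x_{i_{q-1}},\cdot),
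\qquad K(x'_1,\dots,x'_q)=\sum_{k\in\KK}\prod_{j=1}^q\phi_k(x'_j).
\end{equation}
So \eqref{eq:dim} applies with $D=\binom{n+q-2}{q-1}$. This is the first inequality below. The second shows that the resulting sample size can be achieved.

\begin{theorem}
\label{thm:even}
Let $q\ge4$ be an even integer and let $1\le n\le M$. Then
\begin{equation*}
1-\frac1M\binom{n+q-2}{q-1}\ \le\ R_p(n)\ \le\ C\Big(\frac{M^{1/(q-1)}}{n}\Big)^{1/3}.
\end{equation*}
\end{theorem}

\subsection{The optimal learning curve}

Our main result needs no assumption on $q$. It applies well beyond $n=\log_2M$, where the sample already identifies the target.

\begin{theorem}
\label{thm:lower}
For every $p\in\left]1,2\right]$ and every $n\ge1$,
\begin{equation*}
R_p(n)\ \ge\ \frac{\min\{n+1,\log_2M\}-6q\log_2(n+1)-C}{n+1}.
\end{equation*}
\end{theorem}

The matching upper bound comes from a general simulation theorem. Here $\XC$ may be countably infinite, and we identify it with $\{1,2,\dots\}$ or an initial segment. A \emph{labelling} is a map $\sigma\colon S\to\{-1,1\}$ with $S\subset\XC$ finite, and $\sigma_{<x}$ is its restriction to the points smaller than $x$. An \emph{online rule} assigns a number $A(\sigma,x)\in[-1,1]$ to every labelling $\sigma$ and every $x$ larger than all points of its domain. The rule is \emph{odd} if $A(-\sigma,x)=-A(\sigma,x)$. The estimator \eqref{eq:primal} always has this symmetry.

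\begin{theorem}
\label{thm:sim}
Suppose that $q$ is not an even integer. Let $A$ be an odd online rule, $\delta\in\left]0,1\right[$ and $\gamma_0>0$. There exists $\Phi\colon\XC\to\ell^q(\KK)$ with the following property. For every $\gamma\ge\gamma_0$, every $n$, all $x_1,\dots,x_n\in\XC$ and every labelling $\sigma$ of $S=\{x_1,\dots,x_n\}$, the estimator for the labels $y_i=\sigma(x_i)$ satisfies
\begin{equation*}
\abs{f(x)-\sigma(x)}\le\delta\quad(x\in S),
\qquad
\abs{f(x)-A(\sigma_{<x},x)}\le\delta\quad(x\notin S).
\end{equation*}
The same holds if the loss $(y-t)^2/2$ is replaced by the hinge loss $(1-yt)_+$.
\end{theorem}

\begin{corollary}
\label{cor:occam}
Suppose that $q$ is not an even integer. Let $\mathcal H$ be a countable set of functions $\XC\to\{-1,1\}$, with positive weights $\pi(h)$ summing to one. For all $\delta\in\left]0,1\right[$ and $\gamma_0>0$ there is a single feature map such that, for every $\mu$, every target $h\in\mathcal H$, every $n$ and every $\gamma\ge\gamma_0$,
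\begin{equation*}
\E\norm{f-h}_\mu^2\le\frac{\log_2(2/\pi(h))}{n+1}+\delta .
\end{equation*}
In particular, $R_p(n)\le(1+\log_2M)/(n+1)$.
\end{corollary}

Let $n_p(\varepsilon)$ be the least $n$ with $R_p(n)\le\varepsilon$. The preceding results combine as follows.

\begin{corollary}
\label{cor:dich}
Fix $p\in\left]1,2\right[$ and $\varepsilon\in\left]0,1\right[$, and let $M\to\infty$ along any sequence of orthonormal binary families.
\begin{enumerate}[$(i)$]
\item If $q$ is not an even integer, then $n_p(\varepsilon)=(1+o(1))(\log_2M)/\varepsilon$. Moreover, whenever $\log n=o(\log M)$,
\begin{equation*}
R_p(n)=(1+o(1))\min\Big\{1,\frac{\log_2M}{n}\Big\}.
\end{equation*}
\item If $q$ is an even integer, then $n_p(\varepsilon)=\Theta(M^{1/(q-1)})$.
\end{enumerate}
\end{corollary}

We comment on three aspects of these results.

\paragraph{Size of the Gram tensor.}
For fixed even $q$, the algorithm of \cite{SSR} stores $\Theta(n^q)$ kernel values. At the optimal sample size this is $\Theta(M^{p})$, against $\Omega(M^2)$ for a classical kernel. Tensor kernels therefore give a polynomial saving over classical kernels, and no choice of kernel makes it larger.

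\paragraph{Scale of the features.}
The usual norm argument (cf.\ \cite{DM}) explains why our constructions need large features. Let $\norm{\Phi(x)}_q\le\kappa$ for all $x$ and put $\bm g_a=\int h_a\Phi\,d\mu$. Bessel's inequality and $q\ge2$ give $\sum_a\norm{\bm g_a}_q^q\le\sum_k\norm{\phi_k}_\mu^q\le\kappa^q$. Comparison with $\bm w=0$ in \eqref{eq:primal} gives $\norm{\bar{\bm w}}_p^p\le\gamma n$. By H\"older's inequality,
\begin{equation*}
R(\Phi,\gamma)\ge1-2\kappa(\gamma n)^{1/p}M^{-1/q}.
\end{equation*}
This bound becomes void when $\kappa$ or $\gamma$ is large, whereas Theorem~\ref{thm:lower} is uniform in both.

\paragraph{Scope.}
Theorem~\ref{thm:sim} is an existence statement, in the spirit of the simulation of learning algorithms by gradient descent in \cite{AS}. We do not claim that its features are efficiently computable or numerically stable. Theorem~\ref{thm:lower} concerns the squared error of the estimator \eqref{eq:primal} itself, with $\Phi$ and $\gamma$ chosen before the sample is drawn. It gives no information when $n\ge M^{1/(6q)}$.

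\section{Main elements of the analysis}
\label{sec:theory}

\subsection{The lower bound}

The proof has two steps. First, suppose that many targets are predicted well at a left-out point. Averaging their estimators produces a vector of very small cost which changes the fitted value at that point and at no other training point. The label of that point then has almost no influence on the solution. Second, a solution that is influenced by only $k$ labels can separate only about $2^k$ targets. Hence about $\log_2M$ points must be predicted badly. As no scale is given, all costs are measured relative to the distances between nearby estimators.

Fix $\Phi$ and $\gamma$, put $N=n+1$, and draw $x_1,\dots,x_N$ independently from $\mu$. For $\bm v=(\bm w,\bm\xi)$ in $V=\ell^p(\KK)\times\R^N$, set
\begin{equation*}
\Omega(\bm v)=\frac1p\norm{\bm w}_p^p+\frac12\norm{\bm\xi}_2^2,
\qquad
\lambda_j(\bm v)=\scal{\bm w}{\Phi(x_j)}+\gamma^{-1/2}\xi_j .
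\end{equation*}
For $\bm y\in\{-1,1\}^N$, let $\bm v(\bm y)$ minimize $\Omega$ subject to $\lambda_j(\bm v)=y_j$ for all $j$. Let $\bm v^i(\bm y)$ be the minimizer when the $i$th constraint is dropped. Eliminating $\bm\xi$ shows that the first component of $\bm v^i(\bm y)$ solves \eqref{eq:primal} for the $n$ examples other than the $i$th, and that its coordinate $\xi_i$ is zero.

Put $\bm y^a=(h_a(x_j))_{j\le N}$ and $\bm v^i_a=\bm v^i(\bm y^a)$. Let $f^i_a$ be the corresponding estimator and let $\err^i_a=\norm{f^i_a-h_a}_\mu^2$. Then $\bm v^i_a$ and $\err_a^i$ do not depend on $x_i$, and
\begin{equation}
\label{eq:loo}
\lambda_i(\bm v^i_a)=f^i_a(x_i),\qquad \frac1M\sum_{a=1}^M\E\,\err^i_a=R(\Phi,\gamma).
\end{equation}

Write $\Omega(\bm v)=\sum_k\abs{v_k}^{p_k}/p_k$ with $p_k\in\{p,2\}$. We use the Bregman divergence, a local cost and a metric:
\begin{gather*}
D(\bm v,\bm v')=\Omega(\bm v')-\Omega(\bm v)-\scal{\bm v'-\bm v}{\nabla\Omega(\bm v)},\\
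G_{\bm v}(\bm u)=\sum_{k:\,u_k\neq0}u_k^2\big(\abs{v_k}+\abs{u_k}\big)^{p_k-2},
\qquad
\rho(\bm v,\bm v')^2=\sum_k\big(v_k\spow{p_k/2}-(v'_k)\spow{p_k/2}\big)^2 .
\end{gather*}
The next lemma collects their properties. Parts $(i)$ and $(iii)$ are familiar from the analysis of the $p$-Laplacian \cite{DE,DK}. Part $(iv)$ is a local form of the type $p$ inequality.

\begin{lemma}
\label{lem:geom}
There is $c_p\ge1$, depending only on $p$, such that the following hold.
\begin{enumerate}[$(i)$]
\item Each of $D(\bm v,\bm v+\bm u)$, $G_{\bm v}(\bm u)$ and $\rho(\bm v,\bm v+\bm u)^2$ is at most $c_p$ times any other.
\item $G_{\bm v}(\theta\bm u)\le\max\{1,\theta^2\}G_{\bm v}(\bm u)$ for $\theta\in\R$, and $G_{\bm v}(\sum_{j=1}^m\bm u_j)\le m\sum_{j=1}^mG_{\bm v}(\bm u_j)$.
\item $G_{\bm v'}(\bm u)\le3G_{\bm v}(\bm u)+3G_{\bm v}(\bm v'-\bm v)$.
\item Let $\bm z\in\R^T$ be random, with $\E\scal{\bm z}{\bm s}^2\le\norm{\bm s}_2^2$ for all $\bm s\in\R^T$. For fixed $\bm v,\bm u_1,\dots,\bm u_T\in V$,
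\begin{equation*}
\E\,G_{\bm v}\Big(\frac1T\sum_{b=1}^Tz_b\bm u_b\Big)\le2T^{-p}\sum_{b=1}^TG_{\bm v}(\bm u_b).
\end{equation*}
\item Let $\bm v=\bm v^i(\bm y)$, and let $\bm v'$ be $\bm v^i(\bm y')$ or $\bm v(\bm y')$. If $\bm v+\bm u$ satisfies the constraints defining $\bm v'$, then $\rho(\bm v,\bm v')^2\le c_p^2\,G_{\bm v}(\bm u)$.
\end{enumerate}
\end{lemma}

Fix integers $L\ge8$ and $T\ge NL^2$. For each $i$, divide the targets $a$ with $\err^i_a<1$ into $L$ \emph{classes}, according to the value of $\lfloor L\,\err^i_a\rfloor$. Call $a$ \emph{regular for $i$} if it lies in a class with at least $T$ members. In this case let $\Gamma^i_a$ consist of the $T$ members $b$ of that class with the smallest distances $\rho(\bm v^i_a,\bm v^i_b)$, ties being broken by index. Let $r^i_a$ be the largest of these $T$ distances. None of these objects depends on $x_i$.

We call $i$ \emph{good for $a$} if $a$ is regular for $i$, if $\abs{h_a(x_i)-f^i_a(x_i)}^2\le L$, and if there exists $\bm u\in V$ with
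\begin{equation}
\label{eq:good}
\lambda_i(\bm u)=1,\qquad\lambda_j(\bm u)=0\quad(j\ne i),\qquad
G_{\bm v^i_a}(\bm u)\le2c_pL^3T^{1-p}(r^i_a)^2 .
\end{equation}
Let $B_a\subset\{1,\dots,N\}$ be the set of indices that are not good for $a$. The two steps of the proof are as follows.

\begin{proposition}
\label{prop:few}
We have $\displaystyle\frac1M\sum_{a=1}^M\E\abs{B_a}\le N\Big(R(\Phi,\gamma)+\frac{13}L+\frac{LT}M\Big)$.
\end{proposition}

\begin{proposition}
\label{prop:many}
There is $C_1\ge1$, depending only on $p$, such that if $T^{p-1}\ge C_1N^2L^4$, then for every sample and every integer $0\le k<N$,
\begin{equation*}
\big\lvert\{a:\abs{B_a}\le k\}\big\rvert\le2^kNLT .
\end{equation*}
\end{proposition}

\subsection{The simulation}

The assumption on $q$ is used only in the next lemma. It is an instance of a classical phenomenon, which also underlies the equimeasurability theorem of Plotkin and Rudin (see \cite{Rud}) and universal approximation with nonpolynomial activations \cite{LLPS}. We include a short proof in the appendix.

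\begin{lemma}
\label{lem:dense}
Suppose that $q$ is not an even integer. Let $Z=-Z$ be a compact subset of the unit sphere of $\R^m$, and let $(\bm s_k)_{k\in\N}$ be vectors whose positive multiples are dense in $\R^m$. Then the functions $\bm\beta\mapsto\scal{\bm\beta}{\bm s_k}\spow{q-1}$ span a uniformly dense subspace of the odd continuous functions on $Z$.
\end{lemma}

We use the index set $\KK=\N\sqcup\XC$ and features of the form
\begin{equation}
\label{eq:form}
\Phi(x)=(\Psi(x),\omega_x\bm e_x),\qquad\Psi(x)\in\ell^q(\N),\quad\omega_x\ge1,
\end{equation}
where $\bm e_x$ is a unit coordinate vector, which we call \emph{private} to $x$. Accordingly, we write $\bm w=(\bm w^0,\bm w^1)$. The vector $\Psi(x)$ will read the earlier labels from the solution and return the prediction of the rule. The weight $\omega_x$ will be so large that fitting the label of $x$ hardly disturbs the earlier predictions.

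For finite $S\subset\XC$ and $\bm\alpha\in\R^S$, put $W(\bm\alpha)=J_q(\sum_{x\in S}\alpha_x\Phi(x))$. The map $\bm\alpha\mapsto(\scal{W(\bm\alpha)}{\Phi(x)})_{x\in S}$ is the gradient of $\norm{\sum_x\alpha_x\Phi(x)}_q^q/q$. As the $\Phi(x)$ are linearly independent, this differentiable function is strictly convex and has superlinear growth. Its gradient is therefore a homeomorphism of $\R^S$ \cite[Theorems 26.5 and 26.6]{Roc}. Denote the inverse by $\bm t\mapsto\bm\alpha[\bm t]$. Then $\bm w[\bm t]=W(\bm\alpha[\bm t])$ is the minimum norm interpolant of the values $\bm t$ on $S$, with $\bm w[\bm t]=0$ for $S=\varnothing$. Its private coordinate at $x$ is $(\omega_x\alpha_x[\bm t])\spow{q-1}$ if $x\in S$, and zero otherwise.

Given $\eta>0$, call $\bm t\in\R^S$ \emph{admissible} if $1-\eta\le\abs{t_x}\le1+\eta$ for all $x\in S$. Let $\TC_m$ be the set of admissible vectors with $S\subset\{1,\dots,m\}$. It is a finite union of compact sets.

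\begin{proposition}
\label{prop:build}
Suppose that $q$ is not an even integer. Let $A$ be an odd online rule, $\eta\in\left]0,1/4\right[$ and $\zeta>0$. There is a feature map \eqref{eq:form} such that, for every $m\in\XC$, every $\bm t\in\TC_{m-1}$ and every admissible extension $\bm t'$ of $\bm t$ to the additional point $m$,
\begin{enumerate}[$(a)$]
\item $\abs{\scal{\bm w[\bm t]}{\Phi(m)}-(1-4\eta)A(\sign\bm t,m)}\le2\eta$;
\item $\norm{\bm w[\bm t']-\bm w[\bm t]}_p\le2^{-m}\zeta\big/\big(1+\sum_{x<m}\norm{\Phi(x)}_q\big)$;
\item $\sign\bm\alpha[\bm t']=\sign\bm t'$.
\end{enumerate}
\end{proposition}

\section{Recovering a relevant feature}
\label{sec:examples}

The experiments of \cite{SSR} look for a few relevant coordinates or monomials among many. The simplest version of this task has one relevant monomial, no noise, and inputs uniform on $\{-1,1\}^d$. Square-free monomials are orthonormal and binary, so our results apply. Table~\ref{tab} lists the sample sizes given by Corollary~\ref{cor:dich}, \eqref{eq:dim} and \eqref{eq:l1}.

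\begin{table}[ht]
\caption{Samples needed for risk $\varepsilon$ with the best feature map, as $d\to\infty$ with $p$, $s$ and $\varepsilon$ fixed.}
\label{tab}
\centering
\begin{tabular}{llll}
\toprule
 & One coordinate & Degree $s$ & Any degree\\
\midrule
$p=1$ (interpolation) & $\sim\log_2d$ & $\sim s\log_2d$ & $\sim d$\\
$q$ not an even integer & $\sim(\log_2d)/\varepsilon$ & $\sim(s\log_2d)/\varepsilon$ & $\sim d/\varepsilon$\\
$q=4,6,8,\dots$ & $\Theta(d^{1/(q-1)})$ & $\Theta(d^{s/(q-1)})$ & $\Theta(2^{d/(q-1)})$\\
$p=2$ & $\Omega(d)$ & $\Omega(d^s)$ & $\Omega(2^d)$\\
\bottomrule
\end{tabular}
\end{table}

For instance, take all square-free monomials in $d=100$ variables. For $p=3/2$ or $p=1.99$, Corollary~\ref{cor:occam} gives a feature map with risk below $0.1$ from $1010$ samples. For $p=4/3$, Theorem~\ref{thm:even} shows that every feature map has risk above $0.999$ with $10^9$ samples.

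\section{Conclusions}

For every fixed $p\in\left]1,2\right[$ we have determined the optimal sample size of $\ell^p$ regularized least squares on orthonormal binary families. It is polynomial in $M$ for the exponents covered by tensor kernels, and logarithmic for all others. The same fact is responsible for the kernel trick and for this gap: the duality map is a polynomial exactly when $q$ is even. For the other exponents the best learning curve is $(\log_2M)/n$ throughout the range $\log_2M\le n\le M^{o(1)}$. Its form when $n$ is a large power of $M$, and its form for computationally constrained features, remain open.

\appendix
\section{Appendix}

\subsection{The lower bound for all feature maps}

\emph{Proof of Lemma~\ref{lem:geom}.}
Parts $(i)$--$(iv)$ can be checked one coordinate at a time. Let $r\in\{p,2\}$ be the exponent of the coordinate, and put $\psi_s(t)=t^2(\abs s+\abs t)^{r-2}$, with $\psi_s(0)=0$. As $\abs t$ grows, $\psi_s(t)/\abs t^p$ is nondecreasing and $\psi_s(t)/t^2$ is nonincreasing. In particular $\psi_s$ is increasing in $\abs t$, and
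\begin{equation}
\label{eq:sub}
\psi_s(\norm{\bm t}_2)\le\sum_j\psi_s(t_j).
\end{equation}

$(i)$. The three scalar expressions are homogeneous of degree $r$ in $(s,t)$ and invariant under $(s,t)\mapsto(-s,-t)$. For $s=0$ they are positive multiples of $\abs t^r$. For $s=1$ they are continuous in $t$ and positive for $t\ne0$. They are asymptotic to positive multiples of $t^2$ at $0$, and of $\abs t^r$ at infinity. Hence their ratios are bounded.

$(ii)$. The first claim follows from the monotonicity properties above. For the second, $\psi_s(\sum_{j\le m}t_j)\le\psi_s(\sqrt m\norm{\bm t}_2)\le m\psi_s(\norm{\bm t}_2)$, and \eqref{eq:sub} applies.

$(iii)$. If $\abs{s'-s}\le\abs s/2$, then $\psi_{s'}(t)\le2\psi_s(t)$. Otherwise $\tau=\max\{\abs t,\abs{s'-s}\}$ satisfies $\abs s+\tau\le3\tau$, so
$\psi_{s'}(t)\le\tau^r\le3\psi_s(\tau)\le3\psi_s(t)+3\psi_s(s'-s)$.

$(iv)$. Let $\bm t\in\R^T$ be nonzero, $Y=\scal{\bm z}{\bm t}/T$ and $\tau=\norm{\bm t}_2/T$. Then $\E Y^2\le\tau^2$ and $\psi_s(Y)\le\psi_s(\tau)(1+Y^2/\tau^2)$. Thus $\E\psi_s(Y)\le2\psi_s(\tau)\le2T^{-p}\psi_s(\norm{\bm t}_2)$, and \eqref{eq:sub} applies.

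$(v)$. By optimality, $\nabla\Omega(\bm v)$ is a linear combination of the $\lambda_j$ with $j\ne i$. So $D(\bm v,\cdot)-\Omega$ is constant on the affine set over which $\bm v'$ minimizes $\Omega$. It follows that $D(\bm v,\bm v')\le D(\bm v,\bm v+\bm u)$, and we apply $(i)$ to both sides.
\qed

\medskip
\emph{Proof of Proposition~\ref{prop:few}.}
Fix $i$ and condition on $(x_j)_{j\ne i}$. Let $a$ be regular for $i$, and write $\Gamma=\Gamma^i_a$ and $r=r^i_a$. Consider the random vectors of $\R^\Gamma$
\begin{equation*}
\bm t=(h_b(x_i))_{b\in\Gamma},\qquad\bm e=(f^i_b(x_i)-h_b(x_i))_{b\in\Gamma}.
\end{equation*}
We have $\norm{\bm t}_2^2=T$, and $\E\,\bm t\bm t^\top$ is the identity by orthonormality. Let $\Pi$ be the orthogonal projection of $\R^\Gamma$ onto the orthogonal complement of the $N$ vectors $(1,\dots,1)$ and $(h_b(x_j))_{b\in\Gamma}$, $j\ne i$. It does not depend on $x_i$. Define
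\begin{equation*}
\bm z=\Pi\bm t,\qquad
\bm g=\frac1T\sum_{b\in\Gamma}z_b\bm v^i_b=\frac1T\sum_{b\in\Gamma}z_b(\bm v^i_b-\bm v^i_a).
\end{equation*}
For $j\ne i$ we have $\lambda_j(\bm g)=T^{-1}\sum_bz_bh_b(x_j)=0$. Moreover, by \eqref{eq:loo},
\begin{equation}
\label{eq:li}
\lambda_i(\bm g)=\frac{\scal{\bm z}{\bm t+\bm e}}T\ge\frac{\norm{\bm z}_2^2}T-\frac{\norm{\bm e}_2}{\sqrt T}.
\end{equation}
We now apply Markov's inequality four times.
\begin{enumerate}[1.]
\item The members of $\Gamma$ belong to the class of $a$, so $\E\norm{\bm e}_2^2/T\le\err^i_a+1/L$. Hence $\norm{\bm e}_2^2/T\le1-4/L$, except with probability at most
\begin{equation*}
\frac{\err^i_a+1/L}{1-4/L}\le\err^i_a+\frac{10}L .
\end{equation*}
Here we used $\err^i_a<1$ and $L\ge8$.
\item The nonnegative variable $T-\norm{\bm z}_2^2$ has mean $\mathrm{rank}(\mathrm{Id}-\Pi)\le N$. Hence $\norm{\bm z}_2^2/T\ge1-1/L$, except with probability at most $NL/T\le1/L$.
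\item Since $\E\scal{\bm z}{\bm s}^2=\norm{\Pi\bm s}_2^2$, parts $(iv)$ and $(i)$ of Lemma~\ref{lem:geom} give $\E\,G_{\bm v^i_a}(\bm g)\le2c_pT^{1-p}r^2$. Hence $G_{\bm v^i_a}(\bm g)\le2c_pLT^{1-p}r^2$, except with probability at most $1/L$.
\item We have $\abs{h_a(x_i)-f^i_a(x_i)}^2\le L$, except with probability at most $1/L$.
\end{enumerate}
When all four events occur, \eqref{eq:li} gives $\lambda_i(\bm g)\ge(1-1/L)-(1-2/L)=1/L$. By Lemma~\ref{lem:geom}$(ii)$, the vector $\bm u=\bm g/\lambda_i(\bm g)$ then satisfies \eqref{eq:good}, and $i$ is good for $a$. So the conditional probability of $i\in B_a$ is at most $\err^i_a+13/L$.

The same bound is trivial if $\err^i_a\ge1$. The remaining targets lie in classes with fewer than $T$ members, so there are at most $LT$ of them. Averaging over $a$, using \eqref{eq:loo} and summing over $i$ gives the claim.
\qed

\medskip
\emph{Proof of Proposition~\ref{prop:many}.}
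Fix the sample and a target $a$ with $\abs{B_a}\le k$. Since $k<N$, some index is good for $a$. Let $m=m(a)$ be a good index for which $r^m_a$ is largest, and put $r_a=r^m_a$. The vector in \eqref{eq:good} is nonzero, so $r_a>0$. Consider the subcube
\begin{equation*}
Q_a=\big\{\bm y\in\{-1,1\}^N:\ y_j=y^a_j\text{ for all }j\in B_a\big\}.
\end{equation*}
Its elements need not be label vectors of targets. We claim that, for a suitable $C_1$,
\begin{equation}
\label{eq:cube}
\rho\big(\bm v^m_a,\bm v^m(\bm y)\big)\le r_a/4\qquad\text{for all }\bm y\in Q_a .
\end{equation}

Put $\Delta=L^4T^{1-p}r_a^2$. For each good index $j$, let $\bm u_j$ be the vector provided by \eqref{eq:good}, so that $G_{\bm v^j_a}(\bm u_j)\le2c_p\Delta/L$. The vector
\begin{equation*}
\bm v^j_a+\big(h_a(x_j)-f^j_a(x_j)\big)\bm u_j
\end{equation*}
satisfies all the constraints defining $\bm v(\bm y^a)$. By parts $(v)$ and $(ii)$ of Lemma~\ref{lem:geom}, we get $\rho(\bm v^j_a,\bm v(\bm y^a))^2\le C\Delta$. This holds for $j=m$ too, so the triangle inequality gives $\rho(\bm v^j_a,\bm v^m_a)^2\le C\Delta$. By parts $(iii)$ and $(i)$,
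\begin{equation*}
G_{\bm v^m_a}(\bm u_j)\le3G_{\bm v^j_a}(\bm u_j)+3c_p\,\rho(\bm v^j_a,\bm v^m_a)^2\le C\Delta .
\end{equation*}
For $\bm y\in Q_a$, the vector $\bm v^m_a+\sum_{j\notin B_a}(y_j-y^a_j)\bm u_j$ satisfies the constraints defining $\bm v^m(\bm y)$. Parts $(v)$ and $(ii)$ yield
\begin{equation*}
\rho\big(\bm v^m_a,\bm v^m(\bm y)\big)^2\le CN^2L^4T^{1-p}r_a^2 .
\end{equation*}
Taking $C_1=\max\{1,16C\}$ proves \eqref{eq:cube}.

Now group the targets with $\abs{B_a}\le k$ according to the index $m(a)$ and to their class for that index. There are at most $NL$ groups. Fix one, with common index $m$. Go through its members in order of decreasing $r_a$, and select $a$ if $Q_a$ is disjoint from all subcubes selected earlier, as in Vitali's covering lemma. Each subcube has at least $2^{N-k}$ elements, so at most $2^k$ targets are selected.

For every $a$ in the group there is a selected $b$ with $r_b\ge r_a$ and $Q_a\cap Q_b\ne\varnothing$. Applying \eqref{eq:cube} at a common point gives $\rho(\bm v^m_a,\bm v^m_b)\le r_b/2<r^m_b$. Since $a$ and $b$ are in the same class, this forces $a\in\Gamma^m_b$. The group therefore has at most $2^kT$ members.
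\qed

\medskip
\emph{Proof of Theorem~\ref{thm:lower}.}
Take $L=13N$ and $T=\lceil(C_1N^2L^4)^{q-1}\rceil$. As $(p-1)(q-1)=1$ and $q\ge2$, both propositions apply. Moreover $NLT\le CN^{6q}$, so
\begin{equation*}
u:=\log_2\frac M{NLT}\ge\log_2M-6q\log_2N-C .
\end{equation*}
It suffices to show that $NR(\Phi,\gamma)\ge\min\{N,u\}-4$, and we may assume $u\ge1$. Let $k_0=\min\{N,\lfloor u\rfloor\}$. By Proposition~\ref{prop:many}, for every sample,
\begin{equation*}
\frac1M\sum_{a=1}^M\abs{B_a}\ge\sum_{k=0}^{k_0-1}\frac{\abs{\{a:\abs{B_a}>k\}}}M\ge\sum_{k=0}^{k_0-1}\big(1-2^{k-u}\big)\ge k_0-1 .
\end{equation*}
Proposition~\ref{prop:few} gives $k_0-1\le NR(\Phi,\gamma)+1+2^{-u}$, and the claim follows.
\qed

\subsection{The construction when $q$ is not an even integer}

\emph{Proof of Lemma~\ref{lem:dense}.}
Let $\nu$ be a finite signed measure on $Z$ that annihilates the given functions. By the Hahn--Banach theorem, it suffices to show that $\nu$ annihilates all odd continuous functions. By homogeneity and continuity,
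\begin{equation*}
\int\scal{\bm\beta}{\bm s}\spow{q-1}\,d\nu(\bm\beta)=0\qquad\text{for all }\bm s\in\R^m .
\end{equation*}
Let $\bm s$ be standard Gaussian and let $H_l$ be the $l$th Hermite polynomial. For unit vectors $\bm\beta$ and $\bm\theta$, the identity $\E[H_l(\scal{\bm\theta}{\bm s})\mid\scal{\bm\beta}{\bm s}]=\scal{\bm\beta}{\bm\theta}^lH_l(\scal{\bm\beta}{\bm s})$ gives
\begin{equation*}
\E\big[\scal{\bm\beta}{\bm s}\spow{q-1}H_l(\scal{\bm\theta}{\bm s})\big]=b_l\scal{\bm\beta}{\bm\theta}^l,
\qquad b_l=\E\big[s_1\spow{q-1}H_l(s_1)\big].
\end{equation*}
The function $s\mapsto s\spow{q-1}$ is odd and is not a polynomial. Hence $b_l\ne0$ for infinitely many odd $l$. For these $l$, Fubini's theorem shows that $\nu$ annihilates all powers $\scal{\cdot}{\bm\theta}^l$, and so all homogeneous polynomials of degree $l$. On the sphere, every odd polynomial of degree at most $l$ agrees with a homogeneous one of degree $l$. Thus $\nu$ annihilates all odd polynomials. By the Stone--Weierstrass theorem, these are dense in the odd continuous functions on $Z$.
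\qed

\medskip
\emph{Proof of Proposition~\ref{prop:build}.}
Let $(\bm u^k)_{k\in\N}$ list the finitely supported rational vectors in $[-1,1]^\XC$, each one infinitely often. Put $\Psi^0(x)=(2^{-k}u^k_x)_{k\in\N}$. We choose $\Psi(m)$ and then $\omega_m$ by induction on $m$, so that $\Psi(m)-\Psi^0(m)$ is finitely supported. Properties $(a)$--$(c)$ at step $m$ involve only $\Phi(1),\dots,\Phi(m)$, so later choices do not affect them.

\emph{Choice of $\Psi(m)$.}
If $\bm t$ has empty domain, then $\bm w[\bm t]=0$ and $A(\varnothing,m)=0$ by oddness, so $(a)$ holds. In particular we may take $\Psi(1)=\Psi^0(1)$.

Let $m\ge2$, and regard $\bm\alpha[\bm t]$ as a vector of $\R^{m-1}$ by adding zeros. For every labelling $\sigma$ of a nonempty set $S\subset\{1,\dots,m-1\}$, define
\begin{equation*}
Z_\sigma=\big\{\bm\alpha[\bm t]/\norm{\bm\alpha[\bm t]}_2:\ \bm t\in\R^S\text{ admissible},\ \sign\bm t=\sigma\big\}.
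\end{equation*}
These finitely many sets are compact, and $Z_{-\sigma}=-Z_\sigma$. By property $(c)$ at the earlier steps, the vectors of $Z_\sigma$ have support $S$ and signs $\sigma$. So the sets are pairwise disjoint, and
\begin{equation*}
U(\bm\beta)=(1-4\eta)A(\sigma,m)\,\abs{\scal{W(\bm\beta)}{\Phi(\min S)}},\qquad\bm\beta\in Z_\sigma,
\end{equation*}
defines an odd continuous function on their union $Z$.

The first block of $W(\bm\beta)$ is $W^0(\bm\beta)=(\scal{\bm\beta}{\bm s_k}\spow{q-1})_{k\in\N}$, where $\bm s_k=(\Psi_k(x))_{x<m}$. For all but finitely many $k$ we have $\bm s_k=2^{-k}(u^k_x)_{x<m}$, so the positive multiples of the $\bm s_k$ are dense. Apply Lemma~\ref{lem:dense} to $U-\scal{W^0(\cdot)}{\Psi^0(m)}$. It gives a finitely supported $\bm g$ such that $\Psi(m)=\Psi^0(m)+\bm g$ satisfies
\begin{equation*}
\sup_{\bm\beta\in Z}\abs{\scal{W^0(\bm\beta)}{\Psi(m)}-U(\bm\beta)}\le\frac{\eta}{\max_{\bm t\in\TC_{m-1}}\norm{\bm\alpha[\bm t]}_2^{q-1}} .
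\end{equation*}
The map $W$ is positively homogeneous of degree $q-1$, and the private coordinate of $\bm w[\bm t]$ at $m$ is zero. Therefore, whatever the value of $\omega_m$,
\begin{equation*}
\big\lvert\scal{\bm w[\bm t]}{\Phi(m)}-(1-4\eta)A(\sign\bm t,m)\abs{t_{\min S}}\big\rvert\le\eta .
\end{equation*}
Since $\abs{t_{\min S}}$ is within $\eta$ of $1$, property $(a)$ follows.

\emph{Choice of $\omega_m$.}
By $(a)$, $\abs{\scal{\bm w^0[\bm t]}{\Psi(m)}}\le1-2\eta$. So $\bm w[\bm t]$ can be turned into an interpolant of $\bm t'$ by setting its private coordinate at $m$ to a value of modulus at most $2/\omega_m$. Also, the midpoint of $\bm w[\bm t]$ and $\bm w[\bm t']$ interpolates $\bm t$. By minimality,
\begin{equation*}
\norm{\bm w[\bm t']}_p^p\le\norm{\bm w[\bm t]}_p^p+(2/\omega_m)^p,
\qquad
\norm{(\bm w[\bm t]+\bm w[\bm t'])/2}_p^p\ge\norm{\bm w[\bm t]}_p^p .
\end{equation*}
The vectors $\bm w[\bm t]$, $\bm t\in\TC_{m-1}$, are bounded, and $\norm{\cdot}_p^p$ is uniformly convex on bounded sets. Hence $\norm{\bm w[\bm t']-\bm w[\bm t]}_p\to0$ as $\omega_m\to\infty$, uniformly in $\bm t$ and $\bm t'$. This gives $(b)$ for large $\omega_m$.

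By the earlier instances of $(c)$ and compactness, the private coordinates of $\bm w[\bm t]$ at the points of its domain are uniformly bounded away from zero. For large $\omega_m$ they keep their signs in $\bm w[\bm t']$. Finally,
\begin{equation*}
t'_m=\scal{\bm w^0[\bm t']}{\Psi(m)}+\omega_mw^1_m[\bm t'] .
\end{equation*}
For large $\omega_m$ the first term on the right has modulus less than $1-\eta$, while $\abs{t'_m}\ge1-\eta$. So $w^1_m[\bm t']$ has the sign of $t'_m$. The private coordinates have the same signs as $\bm\alpha[\bm t']$, which proves $(c)$.
\qed

\medskip
\emph{Proof of Theorem~\ref{thm:sim}.}
Apply Proposition~\ref{prop:build} with $\eta=\delta/7$ and with $\zeta\in\left]0,\eta\right]$ so small that $2\zeta^p\le\gamma_0\eta^2$ and $\zeta^{p-1}\le\gamma_0$. Adding the points of $S$ in increasing order and using $(b)$ gives $\norm{\bm w[\sigma]}_p\le\zeta$. Hence the minimum in \eqref{eq:primal} is at most $\zeta^p$, and every residual has modulus at most $(2\zeta^p/\gamma)^{1/2}\le\eta$. This proves the first inequality.

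It also shows that $\bm t=(f(x))_{x\in S}$ is admissible, with signs $\sigma$. The solution of \eqref{eq:primal} has minimum norm among the vectors with the same fitted values, so $\bar{\bm w}=\bm w[\bm t]$. Let $x\notin S$. Adding the points of $S$ larger than $x$ one at a time, we obtain from $(b)$ that
\begin{equation*}
\abs{f(x)-\scal{\bm w[\bm t_{<x}]}{\Phi(x)}}\le\sum_{m>x}2^{-m}\zeta\le\eta .
\end{equation*}
Together with $(a)$, this gives $\abs{f(x)-A(\sigma_{<x},x)}\le\eta+2\eta+4\eta=\delta$.

For the hinge loss, note that $\bm w[\sigma]$ has margin exactly one at every training point. By $(c)$, its coefficients satisfy
$0<\sigma(x)\alpha_x[\sigma]=\abs{w^1_x[\sigma]}^{p-1}/\omega_x\le\zeta^{p-1}\le\gamma$.
Thus $\bm w[\sigma]$ satisfies the optimality conditions, and the same estimates apply with $\bm t=\sigma$.
\qed

\medskip
\emph{Proof of Corollary~\ref{cor:occam}.}
We use a version of the halving algorithm \cite{Lit} with log-odds predictions, as in \cite{Vov}. Give weight $\pi(h)/2$ to each of $h$ and $-h$. Given $\sigma$ and $x$, let $P_y$ be the total weight of the functions that agree with $\sigma$ and take the value $y$ at $x$. Let $A(\sigma,x)$ be $\frac14\log_2(P_1/P_{-1})$, clipped to $[-1,1]$, and let it be $0$ if both weights vanish. This rule is odd. We claim that, whenever $P_y>0$,
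\begin{equation}
\label{eq:mix}
\big(y-A(\sigma,x)\big)^2\le\log_2\frac{P_1+P_{-1}}{P_y}.
\end{equation}
The function $s\mapsto\ln\cosh(\sqrt s\ln4)$ is concave, vanishes at $0$, and equals $\ln(17/8)>\ln2$ at $1$. Hence, for $\abs t\le1$,
\begin{equation*}
2^{-(1-t)^2}+2^{-(1+t)^2}=2^{-t^2}\cosh(t\ln4)\ge1 .
\end{equation*}
If $t=A(\sigma,x)$ is not clipped, the two terms on the left have ratio $P_1/P_{-1}$, and \eqref{eq:mix} follows. If it is clipped to $1$, then $P_{-1}/(P_1+P_{-1})\le1/17<2^{-4}$, and \eqref{eq:mix} holds for both values of $y$. Clipping to $-1$ is symmetric.

Summing \eqref{eq:mix} over a finite set $S$ in increasing order, the right-hand sides telescope. So, for $\sigma=h\vert_S$ with $h\in\mathcal H$,
\begin{equation}
\label{eq:total}
\sum_{x\in S}\big(h(x)-A(\sigma_{<x},x)\big)^2\le\log_2(2/\pi(h)).
\end{equation}

Take the feature map of Theorem~\ref{thm:sim} with accuracy $\delta/5$. We conclude by the leave-one-out argument of \cite{HLW}. Draw $x_1,\dots,x_{n+1}$, let $S$ be the set of these points, and let $f^i$ be trained without the $i$th example. If $x_i$ occurs more than once, then $(f^i(x_i)-h(x_i))^2\le\delta$. Otherwise this quantity exceeds the term of \eqref{eq:total} at $x_i$ by at most $4\delta/5+\delta^2/25\le\delta$. By exchangeability,
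\begin{equation*}
\E\norm{f-h}_\mu^2=\frac1{n+1}\,\E\sum_{i=1}^{n+1}\big(f^i(x_i)-h(x_i)\big)^2\le\frac{\log_2(2/\pi(h))}{n+1}+\delta .
\end{equation*}
The bound on $R_p(n)$ follows by taking $\pi=1/M$ and letting $\delta\to0$.
\qed

\subsection{The construction for tensor kernels, and the sample sizes}

\emph{Proof of Theorem~\ref{thm:even}.}
The lower bound follows from \eqref{eq:dim} and \eqref{eq:tensor}. For the upper bound, we give up accuracy on a small set $E\subset\XC$ and use the labels observed there to predict elsewhere.

Let $\gamma=1$, $\eta\in\left]0,1\right]$ and $\theta,\omega>0$. Take the $M$ features
\begin{equation*}
\phi_b(x)=\begin{cases}\theta\,h_b(x)&\text{if }x\in E,\\(\theta n\eta)^{1-q}\,h_b(x)&\text{if }x\notin E,\end{cases}
\end{equation*}
together with a private feature of height $\omega$ for each point outside $E$. Write $\bm w=(\bm w^0,\bm w^1)$ accordingly, and fix a training set. The objective \eqref{eq:primal} is $F_0(\bm w^0)+F_1(\bm w)$. Here $F_0$ consists of $\norm{\bm w^0}_p^p/p$ and the losses at points of $E$, and $F_1\ge0$ consists of the remaining terms. Let $\tilde{\bm w}\in\R^M$ be the unique minimizer of $F_0$.

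We can complete $\tilde{\bm w}$ by private coordinates of size $O(1/\omega)$ that fit the labels outside $E$ exactly. So the minimum of the objective tends to $\min F_0$ as $\omega\to\infty$. It follows that $\bar{\bm w}^0\to\tilde{\bm w}$ and $F_1(\bar{\bm w})\to0$. The private coordinates at points outside the sample are zero. By \eqref{eq:rep},
\begin{equation*}
\tilde w_b=\Big(\theta\sum_{i:\,x_i\in E}\alpha_ih_b(x_i)\Big)^{q-1},
\qquad\alpha_i=y_i-\theta\sum_{b=1}^M\tilde w_bh_b(x_i).
\end{equation*}
Since $\norm{\tilde{\bm w}}_p^p\le n$, we have $\alpha_i\to y_i$ as $\theta\to0$.

Let first $\omega\to\infty$ and then $\theta\to0$. The estimator tends to $0$ on $E$, and to the label at the training points outside $E$. At all other points it tends to
\begin{equation*}
\sum_{b=1}^Mz_b^{q-1}h_b(x),\qquad z_b=\frac1{n\eta}\sum_{i=1}^n1_E(x_i)\,y_ih_b(x_i).
\end{equation*}
There are finitely many targets and samples. Hence, by orthonormality, for every $E$,
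\begin{equation}
\label{eq:E}
R_p(n)\le\mu(E)+\frac1M\sum_{a=1}^M\E\sum_{b=1}^M\big(z_b^{q-1}-\delta_{ab}\big)^2,
\end{equation}
where $y_i=h_a(x_i)$ in the $a$th term and $\delta_{ab}$ is the Kronecker symbol.

Now put each point of $\XC$ in $E$ independently with probability $\eta$. Given $E$, the variable $z_b$ is an average of $n$ independent terms bounded by $1/\eta$, with mean
\begin{equation*}
m_b=\frac1\eta\sum_{x\in\XC}\mu(x)1_E(x)h_a(x)h_b(x).
\end{equation*}
In turn, $m_b$ is a sum of independent terms bounded by $\mu(x)/\eta$, and its mean is $\delta_{ab}$. Bessel's inequality for the indicator of $x$ gives $\mu(x)\le1/M$, so $\sum_x\mu(x)^2\le1/M\le1/n$. Applying Hoeffding's inequality to both sums and integrating the tails, we obtain
\begin{equation*}
\big(\E\abs{z_b-\delta_{ab}}^{2(q-1)}\big)^{1/(2(q-1))}\le\tau:=\frac C{\eta\sqrt n}.
\end{equation*}
For $b=a$ we also use $\abs{(1+s)^{q-1}-1}\le C(\abs s+\abs s^{q-1})$. If $\tau\le1$, averaging \eqref{eq:E} over $E$ gives
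\begin{equation*}
R_p(n)\le\eta+M\tau^{2(q-1)}+C\tau^2 .
\end{equation*}
Choose $\eta=(M^{1/(q-1)}/n)^{1/3}$, so that $\tau^2=C^2\eta M^{-1/(q-1)}$. If $\eta$ is below a small constant depending on $q$, then $\tau\le1$ and the right-hand side is at most $C\eta$. Otherwise $R_p(n)\le1\le C\eta$.
\qed

\medskip
\emph{Proof of Corollary~\ref{cor:dich}.}
$(i)$. If $n\le\frac12\log_2M$, then \eqref{eq:dim} with $D=2^n$ gives $1-M^{-1/2}\le R_p(n)\le1$. If $n>\frac12\log_2M$ and $\log n=o(\log M)$, the terms subtracted in Theorem~\ref{thm:lower} are $o(\min\{n+1,\log_2M\})$. The resulting lower bound matches the upper bound $\min\{1,(1+\log_2M)/(n+1)\}$. This proves the formula for $R_p(n)$. Since $n_p(\varepsilon)\le(1+\log_2M)/\varepsilon$, the formula applies at $n=n_p(\varepsilon)$ and gives the stated sample size.

$(ii)$. We have $\binom{n+q-2}{q-1}\le n^{q-1}$. For large $M$, Theorem~\ref{thm:even} therefore gives
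\begin{equation*}
\big((1-\varepsilon)M\big)^{1/(q-1)}\le n_p(\varepsilon)\le\big\lceil(C/\varepsilon)^3M^{1/(q-1)}\big\rceil ,
\end{equation*}
which is the claim.
\qed

\end{document}
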